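# Sharp Total Variation and Privacy Bounds for Arbitrary Gaussians

Claude

*Autonomous unpublished manuscript*

We determine how far the bound of Arbas, Ashtiani & Liaw [AAL23] on the total variation distance of high-dimensional Gaussians can be improved. Their constants are $1/200$ and $1/\sqrt2$. We show that the optimal constants at small distances are $1/(\pi\sqrt2)$ and $\sqrt{3/(4\pi)}$. This follows from an exact result that holds at all distances: any two Gaussians with Chernoff information $C$, in any dimension, satisfy

$$\tfrac{2}{\pi}\arccos e^{-C}\ \le\ d_{\rm TV}\ \le\ \operatorname{erf}\sqrt C,$$

and both bounds are attained for every $C$. We prove the analogous exact bounds for $(\varepsilon,\delta)$-indistinguishability at every $\varepsilon\ge0$, and for any number of samples. Consequences include a lossless conversion from Rényi to approximate differential privacy for Gaussian outputs, and the sharp $L_1$–$L_2$ inequality for quadratic polynomials of Gaussian variables.

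## 1 Introduction

A parameter learner for Gaussian Mixture Models (GMMs) is judged by the total variation (TV) distance between the true and estimated components. A private learner, however, adds its noise to means and covariances. The reduction from private to non-private learning of Arbas, Ashtiani & Liaw [AAL23] therefore has to translate between the two. For $P=\mathcal N(\mu_1,\Sigma_1)$ and $Q=\mathcal N(\mu_2,\Sigma_2)$, let

$$\Delta=\Delta(P,Q)=\max\left\{\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I_d\|_F,\ \|\Sigma_1^{-1/2}(\mu_1-\mu_2)\|_2\right\}.$$

Their Theorem 1.8 says that if $d_{\rm TV}(P,Q)<1/600$, then

$$\frac{\Delta}{200}\le d_{\rm TV}(P,Q)\le\frac{\Delta}{\sqrt2}. \tag{1.1}$$

The two sides differ by a factor of about 141, which leaves the following question.

> What are the best dimension-free constants in (1.1), and which Gaussians are extremal?

**Theorem 1.1** (Optimal Constants). *Let $P,Q$ be Gaussians on $\mathbb R^d$ with positive-definite covariances.*

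1. *We have*
$$\frac2\pi\arccos\left[\Big(1+\frac{\Delta^2}{4(1+\Delta)}\Big)^{-1/4}\right]\le d_{\rm TV}(P,Q)\le\sqrt{\frac{3}{4\pi}}\cdot\frac{\Delta}{\sqrt{1-\Delta}},$$
*where the upper bound assumes $\Delta<1$. The left side is $(1-O(\Delta))\,\Delta/(\pi\sqrt2)$.*
2. *If $d_{\rm TV}(P,Q)<1/600$, then $0.224\,\Delta\le d_{\rm TV}(P,Q)\le0.491\,\Delta$.*
3. *Whatever positive threshold replaces $1/600$, the lower constant cannot exceed $1/(\pi\sqrt2)=0.2250\ldots$, and the upper constant cannot be less than $\sqrt{3/(4\pi)}=0.4886\ldots$.*
4. *For every $\gamma>0$, the supremum of $d_{\rm TV}(P,Q)$ over all dimensions and all pairs with $\Delta(P,Q),\Delta(Q,P)\le\gamma$ is $\operatorname{erf}(\sqrt3\,\gamma/4)$.*

Thus the optimal constants are determined exactly as the threshold tends to zero, and to within half a percent at the threshold $1/600$. The lower constant does not come from changing a single variance, which gives $1/\sqrt{2\pi e}\approx0.242$. It comes from stretching one direction while shrinking another.

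No function of $\Delta$ can close the remaining gap. Moreover, privacy proofs need more than the TV distance, since they must bound $\delta$ at a given $\varepsilon>0$.

> Is there a simple statistic of two Gaussians that gives exact bounds at every distance and for every $\varepsilon$?

Our main result is that the exponent in the Chernoff bound is such a statistic. We state the case $\varepsilon=0$ here; the general version is Theorem 5.1.

**Theorem 1.2** (Exact Range of the TV Distance). *Let $P\ne Q$ be Gaussians with densities $p,q$ and Chernoff information $C=-\ln\min_{s\in[0,1]}\int p^sq^{1-s}$. Then*

$$\frac2\pi\arccos e^{-C}\le d_{\rm TV}(P,Q)\le\operatorname{erf}\sqrt C .$$

*For every $C>0$, every value in this closed interval is attained in dimension at most three. The ratio of the two bounds is at most $\sqrt{\pi/2}<1.26$.*

### 1.1 Related Work

**TV Distance of Gaussians.** For equal means, bounds that are tight up to constant factors are due to Barsov & Ul'yanov [BU87] and Devroye, Mehrabian & Reddad [DMR18]. The constants in [DMR18] are $1/100$ and $3/2$, and (1.1) builds on that result. Recent formulas for product measures [AKVZ26; Smi26] are also tight up to constant factors. Bhattacharyya, Feng & Srivastava [BFS25] approximate the TV distance of two given Gaussians algorithmically. Jung & Gao [JG26] compare the TV and Hellinger distances of Gaussian location mixtures. We are not aware of earlier work that identifies the extremal pairs of Gaussians.

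For arbitrary distributions, the classical bounds are $1-e^{-C}\le d_{\rm TV}\le\sqrt{1-e^{-2C}}$ [Che52; Kai67]. Their ratio is unbounded as $C\to0$. For Gaussians, Theorem 1.2 improves both at every $C>0$.

**Saddlepoint Methods.** Paths of steepest descent and the signed root of the Chernoff exponent are classical tools for approximating probabilities [Dan54; LR80], including those of Gaussian quadratic forms [Ric80]. Inequalities in terms of the signed root are known for several one-dimensional families [ZS13; Har16]. The connection between sums of gamma variables and analytic self-maps of the half-plane is also classical [Bon92]. Our proof uses these ideas.

**Privacy Accounting.** The Chernoff bound on the privacy loss underlies the moments accountant [ACG+16] and Rényi differential privacy [Mir17]. The contour integral from which we start is used in the saddle-point accountant of Alghamdi et al. [AGA+23]. Balle & Wang [BW18] give the exact privacy profile for equal covariances. For general mechanisms, Rényi bounds do not imply that profile: the optimal conversion from $\rho$-zCDP to Gaussian differential privacy gives a parameter of at least $\sqrt{\pi\rho}$, against $\sqrt{2\rho}$ for the Gaussian mechanism [CPA26]. Corollary 5.4 gives a conversion without such a loss when the outputs are Gaussian.

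### 1.2 Preliminaries

We write $\Phi$ for the standard normal distribution function, so that $\operatorname{erf}(x)=2\Phi(\sqrt2x)-1$. We write $T_n$ for the distribution function of Student's $t$ with $n$ degrees of freedom. All covariances are positive definite.

All distances below are invariant under invertible affine maps. We may therefore assume

$$Q=\mathcal N(0,I_d),\qquad P=\mathcal N\big(\mu,\operatorname{diag}(1/(1+a_j))\big),\qquad a_j>-1 .$$

Put $b_j=(1+a_j)\mu_j^2$, where $\mu_j$ here denotes the $j$-th coordinate of $\mu$. The numbers $1+a_j$ are the eigenvalues of $\Sigma_1^{-1}\Sigma_2$, and $\Delta^2=\max\{\sum_ja_j^2,\sum_jb_j\}$.

**Definition 1.3** (Multiplicity). The pair $(P,Q)$ is *$n$-fold* if every nonzero value among $a_1,\dots,a_d$ occurs at least $n$ times.

Every pair is 1-fold, and $(P^{\otimes n},Q^{\otimes n})$ is $n$-fold.

**Definition 1.4** (Harmonic Measure). Let $\mathbb H$ be the open upper half-plane. For $z\in\mathbb H$ and real $\alpha<\beta$, let

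$$\omega(z;\alpha,\beta)=\frac1\pi\arg\frac{z-\beta}{z-\alpha}\in(0,1).$$

We abbreviate $\omega(z)=\omega(z;-1,0)$.

This is the angle that $[\alpha,\beta]$ subtends at $z$, divided by $\pi$. It is harmonic in $z$. It tends to $1$ at points of $(\alpha,\beta)$, and to $0$ at infinity and at real points outside $[\alpha,\beta]$. It is unchanged when one increasing real affine map is applied to $z,\alpha,\beta$.

### 1.3 Differential Privacy Basics

Let $L=\ln(q/p)$ be the privacy loss.

**Definition 1.5** (Privacy Profile). For $\varepsilon\ge0$, let

$$\delta_\varepsilon(Q\|P)=\mathbb E_Q\big(1-e^{\varepsilon-L}\big)_+=Q[L>\varepsilon]-e^\varepsilon P[L>\varepsilon].$$

The distributions are *$(\varepsilon,\delta)$-indistinguishable* if $\delta_\varepsilon(Q\|P)$ and $\delta_\varepsilon(P\|Q)$ are both at most $\delta$.

Note that $\delta_0=d_{\rm TV}$. Our main object is $f(z)=-\ln\mathbb E_Q\,e^{z(L-\varepsilon)}$. A Gaussian integral gives

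$$f(z)=\varepsilon z+\frac12\sum_{j=1}^d\left[\ln(1-a_jz)+z\ln(1+a_j)-\frac{b_j\,z(1+z)}{1-a_jz}\right] \tag{1.2}$$

on the open interval $\mathcal I=\{x\in\mathbb R: a_jx<1\text{ for all }j\}$. This interval contains $[-1,0]$, and we have $f(0)=0$ and $f(-1)=-\varepsilon$.

Suppose that $\delta_\varepsilon(Q\|P)>0$. Then $f$ is strictly concave and $f'(-1)=\varepsilon+D_{\rm KL}(P\|Q)>0$. Also $f\to-\infty$ at the right end of $\mathcal I$. This follows from (1.2) if that end is finite, and from $Q[L>\varepsilon]>0$ otherwise. Hence $f$ has a unique maximizer $z^*\in\mathcal I$, and $z^*>-1$.

**Definition 1.6** (Signed Root). Let

$$C=f(z^*)\ge0,\qquad r=\operatorname{sgn}(z^*)\sqrt{2C},\qquad \bar r=\sqrt{r^2+2\varepsilon}.$$

We call $r$ the *signed root* of the pair at level $\varepsilon$.

If $\varepsilon=0$, then $z^*\in(-1,0)$, $C$ is the Chernoff information, and $r=-\sqrt{2C}$. It follows that $r<\bar r$ in all cases. If $z^*>0$, then $e^{-C}$ is the moments accountant's bound on $\delta_\varepsilon$.

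### 1.4 Techniques

We write $\delta_\varepsilon$ as a contour integral and move the contour to the curve on which $f$ is real. The integral becomes an average of the harmonic measure $\omega$ along this curve, with weights that depend only on $C$ (Section 2). It then suffices to bound $\omega$ at each point of the curve.

Both bounds come from the maximum principle (Section 3). For the upper bound, we show that $\sqrt{C-f}$ maps $\mathbb H$ into itself. For the lower bound, we use that each logarithm in (1.2) has coefficient exactly $1/2$. On the real line outside $\mathcal I$, this forces $|\operatorname{Im}f|\ge\pi/2$, and so we can compare in the opposite direction on the set where $|\operatorname{Im}f|<\pi/2$.

The first comparison is an equality when $f$ is a quadratic polynomial, and the second when $e^{2f}$ is one. Section 4 constructs Gaussians of both kinds.

## 2 The Path of Steepest Descent

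In Sections 2 and 3, we fix $\varepsilon\ge0$ and an $n$-fold pair with $\delta_\varepsilon(Q\|P)>0$. Using principal logarithms, (1.2) extends $f$ analytically to $(\mathbb C\setminus\mathbb R)\cup\mathcal I$. Let $\mathcal E=\{1/a_j:a_j\ne0\}\cup\{\infty\}$.

The next lemma collects the properties of $f$ that we need. It is proved in Appendix B.1.

**Lemma 2.1.**

1. *We have $C-f(z)=(z-z^*)g(z)$ for an analytic map $g\colon\mathbb H\to\mathbb H$. In particular, $f(z)\notin(-\infty,C]$ for $z\in\mathbb H$.*
2. *The function $f$ extends continuously from $\mathbb H$ to $\mathbb R\setminus\mathcal E$. On $\mathcal I$ it is real and at most $C$. On $\mathbb R\setminus(\mathcal I\cup\mathcal E)$ it satisfies $|\operatorname{Im}f|\ge n\pi/2$.*
3. *As $z\in\mathbb H$ tends to a point of $\mathcal E$, we have $|f(z)|\to\infty$. Near a finite point of $\mathcal E$, the function $f$ takes no real value in $\mathbb H$.*

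These properties give us the contour.

**Lemma 2.2.** *For each $u>C$ there is a unique $z(u)\in\mathbb H$ with $f(z(u))=u$. The curve $z(u)$ is smooth. It tends to $z^*$ as $u\downarrow C$, and to $\infty$ as $u\to\infty$.*

*Proof.* The map $\phi_u(z)=z^*-(u-C)/g(z)$ sends $\mathbb H$ into $\mathbb H$, and

$$f(z)-u=-g(z)\,\big(z-\phi_u(z)\big).$$

Since $f$ is not constant, $\phi_u$ is not the identity. By Fact A.2, the equation $f(z)=u$ has at most one solution in $\mathbb H$, and $f'\ne0$ there. This gives uniqueness and smoothness. It also shows that the set $S$ of those $u>C$ that have a solution is open.

Since $f''(z^*)<0$, near $z^*$ we can write $C-f=h^2$, where $h$ is analytic, real on the real line, and $h'(z^*)>0$. For $u$ slightly above $C$, the point $h^{-1}(i\sqrt{u-C})$ is a solution in $\mathbb H$. So $S$ is nonempty, and the curve leaves $z^*$ along an analytic arc.

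Suppose that $u_k\in S$ tends to $u\in(C,\infty)$. By parts 2 and 3 of Lemma 2.1, the points $z(u_k)$ have no limit point in $\mathbb R\cup\{\infty\}$. They therefore have one in $\mathbb H$, so $u\in S$. Thus $S=(C,\infty)$.

Finally, as $u\to\infty$, every limit point of $z(u)$ lies in $\mathcal E$. Part 3 excludes the finite ones. □

Integrating along this curve gives an exact formula. The proof is in Appendix B.2.

**Lemma 2.3.** *We have*

$$\delta_\varepsilon(Q\|P)=(1-e^{-C})\,\mathbf 1[r<0]+\int_C^\infty e^{-u}\,\omega(z(u))\,du .$$

## 3 Comparing Harmonic Measures

We now bound $\omega(z(u))$ by quantities that depend on the pair only through $r$ and $n$. Let $\operatorname{rt}\colon\mathbb C\setminus[0,\infty)\to\mathbb H$ be the branch of the square root with positive imaginary part.

**Lemma 3.1.** *For all $u>C$,*

$$\omega(z(u))\le\omega\big(i\sqrt{2(u-C)};\,-\bar r,\,-r\big).$$

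*Equality holds if $f$ is a quadratic polynomial.*

*Proof.* By Lemma 2.1, $w=\operatorname{rt}(2(C-f))$ is an analytic map from $\mathbb H$ to $\mathbb H$. Just above a point $x\in\mathcal I\setminus\{z^*\}$, the imaginary part of $C-f$ has the sign of $-f'(x)$, which is the sign of $x-z^*$. Hence $w$ has boundary values

$$w(x)=\operatorname{sgn}(x-z^*)\sqrt{2(C-f(x))},\qquad x\in\mathcal I. \tag{3.1}$$

This function is strictly increasing, with $w(-1)=-\bar r$ and $w(0)=-r$.

Consider the bounded harmonic function $\omega(w(z);-\bar r,-r)-\omega(z)$. At points of $(-1,0)$, both terms tend to $1$. At real points outside $[-1,0]$, the second term tends to $0$. By Fact A.1, the function is nonnegative on $\mathbb H$. Evaluating it at $z(u)$ gives the inequality.

If $f$ is quadratic, then $w$ is a positive multiple of $z-z^*$, and the two terms coincide. □

For the lower bound, define the increasing bijection $\chi\colon\mathbb R\to(-1,1)$ by

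$$\chi(x)=\operatorname{sgn}(x)\sqrt{1-e^{-x^2/n}} .$$

**Lemma 3.2.** *For all $u>C$,*

$$\omega(z(u))\ge\omega\big(i\sqrt{e^{2(u-C)/n}-1};\,\chi(-\bar r),\,\chi(-r)\big).$$

*Equality holds if $e^{2f/n}$ is a quadratic polynomial.*

*Proof.* Let $U=\{z\in\mathbb H:|\operatorname{Im}f(z)|<n\pi/2\}$. This open set contains the curve $z(u)$. On $U$, the number $e^{2(f-C)/n}$ is real only when $f$ is real, and in that case it exceeds $1$ by Lemma 2.1. Therefore

$$\zeta=\operatorname{rt}\big(1-e^{2(f-C)/n}\big)$$

is an analytic map from $U$ to $\mathbb H$. Consider the bounded harmonic function

$$H(z)=\omega(z)-\omega\big(\zeta(z);\chi(-\bar r),\chi(-r)\big),\qquad z\in U .$$

Let $z\to\xi$, where $\xi\in\partial U$ lies outside the finite set $\mathcal E\cup\{-1,0\}$.

**Case 1:** $\xi\in\mathcal I$. The sign argument used for (3.1) gives $\zeta(z)\to\chi(w(\xi))$. Since $\chi\circ w$ is strictly increasing, both terms of $H$ tend to $\mathbf 1[-1<\xi<0]$. So $H\to0$.

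**Case 2:** $\xi\notin\mathcal I$. Then $|\operatorname{Im}f(\xi)|=n\pi/2$. For $\xi\in\mathbb H$, this follows from the definition of $U$. For real $\xi$, it follows from continuity and part 2 of Lemma 2.1. Hence $e^{2(f(\xi)-C)/n}$ is negative, and every limit point of $\zeta(z)$ is real with modulus greater than $1$. Such a point lies outside $[\chi(-\bar r),\chi(-r)]$. So the second term of $H$ tends to $0$, and $\liminf H\ge0$.

By Fact A.1, $H\ge0$ on $U$. Evaluating at $z(u)$ gives the inequality.

If $e^{2f/n}$ is quadratic, then $\zeta$ is a positive multiple of $z-z^*$, and $H=0$. □

## 4 Two Extremal Pairs

This section shows that both equality cases occur for every possible signed root. Fix $\varepsilon\ge0$ and $r\in\mathbb R$ with $r<\bar r=\sqrt{r^2+2\varepsilon}$. The first pair is the ordinary Gaussian mechanism.

**Lemma 4.1** (Shift Pair). *Let $m=\bar r-r$, $P=\mathcal N(m,1)$ and $Q=\mathcal N(0,1)$. Then $f$ is quadratic, the signed root is $r$, and $\delta_\varepsilon(Q\|P)=\Phi(-r)-e^\varepsilon\Phi(-\bar r)$.*

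*Proof.* Here $f(z)=\varepsilon z-m^2z(1+z)/2$, so the signed root is $\varepsilon/m-m/2$. Since $\varepsilon/m=(\bar r+r)/2$, this equals $r$, and $\varepsilon/m+m/2=\bar r$. The formula follows because $L\sim\mathcal N(m^2/2,m^2)$ under $Q$ and $L\sim\mathcal N(-m^2/2,m^2)$ under $P$. □

In the second pair, half of the variances grow and half shrink, in such a way that $\{L>\varepsilon\}$ is a cone. Define the symmetric distribution function

$$\Psi_n(x)=T_n\Big(\operatorname{sgn}(x)\sqrt{n\,(e^{x^2/n}-1)}\Big).$$

For $x\ge0$ we have $\Psi_1(-x)=\frac1\pi\arcsin e^{-x^2/2}$. As $n\to\infty$, $\Psi_n\to\Phi$ uniformly.

**Lemma 4.2** (Cone Pair). *For each $n\ge1$, there is an $n$-fold pair of centered Gaussians on $\mathbb R^{2n}$ for which $e^{2f/n}$ is quadratic, the signed root is $r$, and $\delta_\varepsilon(Q\|P)=\Psi_n(-r)-e^\varepsilon\Psi_n(-\bar r)$.*

*Proof.* Let $\ell$ be the increasing affine map with $\ell(-1)=\chi(-\bar r)$ and $\ell(0)=\chi(-r)$. Put $G(z)=e^{r^2/n}(1-\ell(z)^2)$. Then $G(0)=1$ and $G(-1)=e^{-2\varepsilon/n}$. Also $G$ has one root in $(0,\infty)$ and one in $(-\infty,-1)$. Hence

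$$G(z)=(1-Bz)(1+Az),\qquad B>0,\quad 0<A<1,\quad (1+B)(1-A)=e^{-2\varepsilon/n}.$$

Take $\mu=0$, and let $n$ of the $a_j$ equal $B$ and the other $n$ equal $-A$. The linear terms in (1.2) cancel, so $e^{2f/n}=G$. The maximum of $G$ is $e^{r^2/n}$. It is attained at the zero of $\ell$, which has the sign of $r$. So the signed root is $r$.

The factored form shows that this maximum is $1+(A-B)^2/(4AB)$, attained at $(A-B)/(2AB)$. Therefore

$$\frac{A-B}{2\sqrt{AB}}=\operatorname{sgn}(r)\sqrt{e^{r^2/n}-1}.$$

For $(x,y)\in\mathbb R^n\times\mathbb R^n$, we have $L-\varepsilon=\frac12(B\|x\|^2-A\|y\|^2)$. Fact A.3 now gives $Q[L>\varepsilon]=\Psi_n(-r)$.

Under $P$, standardizing the coordinates replaces $A$ and $B$ by $A'=A/(1-A)$ and $B'=B/(1+B)$. Since $(1+A')(1-B')=e^{2\varepsilon/n}\ge1$, we have $A'>B'$. Moreover,

$$\frac{(A'+B')^2}{4A'B'}=\frac{(A+B)^2}{4AB}\,e^{2\varepsilon/n}=e^{\bar r^2/n}.$$

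So Fact A.3 gives $P[L>\varepsilon]=\Psi_n(-\bar r)$. □

For $\varepsilon=0$ and $n=1$, the cone pair is

$$P=\mathcal N\big(0,\operatorname{diag}(e^{-x},e^{x})\big),\qquad Q=\mathcal N(0,I_2),\qquad e^C=\cosh(x/2). \tag{4.1}$$

## 5 Sharp Bounds for Gaussians

We can now combine the three previous sections.

**Theorem 5.1** (Sharp Bounds on the Privacy Profile). *Let $\varepsilon\ge0$, and let $(P,Q)$ be an $n$-fold pair of Gaussians with $\delta_\varepsilon(Q\|P)>0$ and signed root $r$. Then*

$$\Psi_n(-r)-e^\varepsilon\,\Psi_n\big(-\sqrt{r^2+2\varepsilon}\big)\ \le\ \delta_\varepsilon(Q\|P)\ \le\ \Phi(-r)-e^\varepsilon\,\Phi\big(-\sqrt{r^2+2\varepsilon}\big).$$

*Both bounds are attained for every $n$, every $\varepsilon$, and every possible value of $r$.*

*Proof.* Compare $(P,Q)$ with the shift pair and the cone pair that have the same $\varepsilon$ and $r$. All three pairs have $C=r^2/2$. So the formula of Lemma 2.3 differs between them only in the factor $\omega(z(u))$.

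By Lemma 3.1 and its equality case, this factor for $(P,Q)$ is at most that of the shift pair, for every $u$. By Lemma 3.2 and its equality case, it is at least that of the cone pair. Lemmas 4.1 and 4.2 give the profiles of these two pairs, both of which are $n$-fold. □

*Proof of Theorem 1.2.* Take $\varepsilon=0$ and $n=1$, so that $-r=\bar r=\sqrt{2C}$. The two bounds become $\frac2\pi\arccos e^{-C}$ and $\operatorname{erf}\sqrt C$.

For intermediate values, take the product of a shift pair with Chernoff information $\theta C$ and a pair (4.1) with Chernoff information $(1-\theta)C$. Both functions $f$ are maximized at $-1/2$, so the product has Chernoff information $C$. Its TV distance is continuous in $\theta\in[0,1]$.

Finally, both bounds vanish at $C=0$. The ratio of their derivatives is

$$\sqrt{\frac\pi2}\cdot\sqrt{\frac{1-e^{-2C}}{2C}}\le\sqrt{\frac\pi2}.\qquad□$$

To return to the parameters, we use the following elementary lemma, proved in Appendix C.1. Let

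$$J=D_{\rm KL}(P\|Q)+D_{\rm KL}(Q\|P)=\frac12\sum_j\left[\frac{a_j^2}{1+a_j}+b_j+\frac{b_j}{1+a_j}\right].$$

**Lemma 5.2.** *The Chernoff information satisfies $\frac14\ln\big(1+\frac{\Delta^2}{4(1+\Delta)}\big)\le C\le J/8$.*

Together with Theorem 1.2, this gives a Gaussian form of Pinsker's inequality:

$$d_{\rm TV}(P,Q)\le\operatorname{erf}\sqrt{J/8}\le\sqrt{J/(2\pi)}. \tag{5.1}$$

The first inequality is an equality whenever $\Sigma_1=\Sigma_2$.

*Proof of Theorem 1.1.* **Part 1.** The lower bound follows from Theorem 1.2 and Lemma 5.2. If $\Delta<1$, then $1+a_j\ge1-\Delta$, so $J\le3\Delta^2/(2(1-\Delta))$. Now apply (5.1).

**Part 2.** Let $t=d_{\rm TV}(P,Q)<1/600$. Part 1 gives

$$\frac{\Delta^2}{1+\Delta}\le4\big(\sec^4(\pi t/2)-1\big)\le(4.444\,t)^2 .$$

Hence $\Delta<0.0075$. It follows that $t\ge\Delta/(4.444\sqrt{1.0075})\ge0.224\,\Delta$, and that $t\le0.4887\,\Delta/\sqrt{0.9925}\le0.491\,\Delta$.

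**Part 3.** In (4.1), as $x\downarrow0$, we have $d_{\rm TV}\sim x/\pi$ and $\Delta\sim\sqrt2\,x$. This settles the lower constant.

For the upper constant, fix $s>0$. Take the product of $n$ copies of (4.1), with $x=s/\sqrt{2n}$, and one shift pair with $m=s$. As $n\to\infty$, both $\Delta(P,Q)$ and $\Delta(Q,P)$ tend to $s$, and

$$C=n\ln\cosh(x/2)+s^2/8\ \to\ 3s^2/16 .$$

The pair is $n$-fold, so both bounds of Theorem 5.1 tend to $\operatorname{erf}(\sqrt3\,s/4)$. As $s\to0$, this is asymptotic to $\sqrt{3/(4\pi)}\,s$.

**Part 4.** The hypothesis bounds each of $\sum a_j^2$, $\sum a_j^2/(1+a_j)^2$, $\sum b_j$ and $\sum b_j/(1+a_j)$ by $\gamma^2$. By Cauchy–Schwarz, $J\le3\gamma^2/2$, so (5.1) gives the upper bound. The example of Part 3, with $s\uparrow\gamma$, shows that it is the supremum. □

### 5.1 Applications

We first record three consequences of the case $\varepsilon=0$. The proof is in Appendix C.2.

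**Corollary 5.3.** *The following bounds hold, and each is attained.*

1. *Any two Gaussians satisfy $d_{\rm TV}(P,Q)\ge\frac2\pi\arccos\int\sqrt{pq}$.*
2. *Let $e_n$ be the optimal error probability for testing $P$ against $Q$ from $n$ samples, with equal priors. Then*
$$\Phi\big(-\sqrt{2nC}\big)\le e_n\le T_n\big(-\sqrt{n(e^{2C}-1)}\big).$$
3. *Every polynomial $F$ of degree at most two in independent standard Gaussians satisfies*
$$\frac2\pi\sqrt{\operatorname{Var}F}\le\mathbb E|F-\mathbb EF|\le\sqrt{\frac2\pi}\,\sqrt{\operatorname{Var}F}.$$

We turn to $\varepsilon>0$. Let

$$\delta_G(\varepsilon,m)=\Phi\Big(\frac m2-\frac\varepsilon m\Big)-e^\varepsilon\,\Phi\Big(-\frac m2-\frac\varepsilon m\Big)$$

be the privacy profile of a shift by $m$. The Rényi divergence of order $\alpha$ is $D_\alpha(Q\|P)=\frac1{\alpha-1}\ln\mathbb E_Q\,e^{(\alpha-1)L}$. For the shift it equals $\alpha m^2/2$.

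**Corollary 5.4** (Lossless Conversion). *Let $P,Q$ be Gaussians, and let $m>0$ and $\varepsilon>m^2/2$. Suppose that $D_\alpha(Q\|P)\le\alpha m^2/2$ at the single order $\alpha=\frac12+\frac{\varepsilon}{m^2}$. Then $\delta_\varepsilon(Q\|P)\le\delta_G(\varepsilon,m)$.*

*Proof.* We may assume $\delta_\varepsilon(Q\|P)>0$. Put $z=\alpha-1>0$ and $r_0=\varepsilon/m-m/2>0$. The hypothesis gives

$$f(z)\ge\varepsilon z-m^2z(1+z)/2=r_0^2/2>f(0).$$

By concavity $z^*>0$, and so $r\ge r_0$. The upper bound of Theorem 5.1 has derivative $-\Phi'(r)(1-r/\bar r)<0$ in $r$. At $r=r_0$ it equals $\delta_G(\varepsilon,m)$. □

As an example, consider the mechanism that masks a mean in [AAL23], which is related to the empirically rescaled Gaussian mechanism of Brown et al. [BGSUZ21]. On input $(\mu,\Sigma)$, it outputs a draw from $\mathcal N(\mu,\eta^2\Sigma)$. Call two inputs *$\gamma$-close* if the corresponding Gaussians have $\Delta\le\gamma$ in both orders. The following is proved in Appendix C.3.

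**Corollary 5.5.** *Let $m^2=\gamma^2/\eta^2+\gamma^2/2+\gamma\varepsilon$, and suppose that $\varepsilon>m^2/2$. Then the outputs on $\gamma$-close inputs are $(\varepsilon,\delta_G(\varepsilon,m))$-indistinguishable. Conversely, some $\gamma$-close inputs require $\delta\ge\delta_G(\varepsilon,\gamma/\eta)$.*

Fix $\varepsilon$ and $\delta=\delta_G(\varepsilon,m_0)$ with $m_0^2<2\varepsilon$. As $\eta\to0$, which is the high-dimensional regime in [AAL23], the largest valid radius $\gamma$ is therefore $\eta m_0(1-O(\eta))$.

## A Standard Facts

**Fact A.1** (Lindelöf's Maximum Principle; see [GM05], Chapter I). *Let $H$ be bounded and harmonic on an open set $U\subseteq\mathbb H$. Suppose that $\liminf_{z\to\xi}H(z)\ge0$ for all but finitely many $\xi\in\partial U$. Then $H\ge0$ on $U$.*

**Fact A.2** (Schwarz Lemma). *An analytic map $\mathbb H\to\mathbb H$ other than the identity has at most one fixed point, and its derivative there is not $1$.*

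**Fact A.3** ([Cac65]). *Let $X,Y\sim\mathcal N(0,I_n)$ be independent, and let $A,B>0$. Then*

$$\mathbb P\big[B\|X\|^2>A\|Y\|^2\big]=T_n\Big(\sqrt n\,\frac{B-A}{2\sqrt{AB}}\Big).$$

*Proof.* The event is $\langle V_+,V_-\rangle>0$, where $V_\pm=(\sqrt BX\pm\sqrt AY)/\sqrt{A+B}$. Let $\varrho=(B-A)/(A+B)$. Then $V_-=\varrho V_++\sqrt{1-\varrho^2}\,W$, where $W$ is a standard Gaussian vector independent of $V_+$. The event becomes $Z/\|V_+\|<\varrho/\sqrt{1-\varrho^2}$. Here $Z=-\langle W,V_+\rangle/\|V_+\|$ is standard normal and independent of $V_+$. □

## B Missing Proofs from Section 2

### B.1 Proof of Lemma 2.1

We use the identities

$$-\ln(1-az)=\int_0^a\frac{z\,dt}{1-tz},\qquad \frac{z(1+z)}{1-az}=\frac{1+a}{a^2(1-az)}+(\text{real affine in }z)\quad(a\neq0). \tag{B.1}$$

**Part 1.** Since $f'(z^*)=0$, the function $C-f$ is the remainder of the first-order Taylor expansion of $-f$ at $z^*$. The remainders of $z/(1-tz)$ and of $z(1+z)/(1-az)$ are, respectively,

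$$\frac{t\,(z-z^*)^2}{(1-tz^*)^2(1-tz)}\qquad\text{and}\qquad\frac{(1+a)(z-z^*)^2}{(1-az^*)^2(1-az)} .$$

The second formula also holds for $a=0$. Hence $C-f=(z-z^*)g$, where

$$g(z)=\frac12\sum_j\left[\int_0^{a_j}\frac{t\,M_t(z)}{(1-tz^*)^2}\,dt+\frac{b_j(1+a_j)}{(1-a_jz^*)^2}\,M_{a_j}(z)\right],\qquad M_t(z)=\frac{z-z^*}{1-tz}.$$

Each Möbius map $M_t$ here has determinant $1-tz^*>0$, so it preserves $\mathbb H$. The weights are nonnegative, since for $a_j<0$ both $t$ and the orientation of the integral are negative. They are not all zero, because $P\ne Q$. So $g(\mathbb H)\subseteq\mathbb H$.

A product of two elements of $\mathbb H$ is nonzero and has argument in $(0,2\pi)$. Therefore $C-f\notin[0,\infty)$ on $\mathbb H$.

**Part 2.** Continuity is clear from (1.2). As $z\in\mathbb H$ tends to $x\in\mathbb R\setminus\mathcal E$, the argument of $1-a_jz$ tends to $0$ if $a_jx<1$. It tends to $-\pi\operatorname{sgn}(x)$ if $a_jx>1$. All other terms have real limits, so

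$$|\operatorname{Im}f(x)|=\frac\pi2\,\#\{j:a_jx>1\}.$$

Outside $\mathcal I$ this count is positive. Since the pair is $n$-fold, it is then at least $n$.

**Part 3.** By (B.1), as $z\to\infty$ in $\mathbb H$,

$$f(z)=-vz^2+\lambda z+\frac k2\ln|z|+O(1). \tag{B.2}$$

Here $v=\frac12\sum_{j:a_j=0}b_j$, $k=\#\{j:a_j\ne0\}$, and $\lambda\in\mathbb R$. Since $P\neq Q$, we have $v+k>0$. So $|f|\to\infty$.

Now let $1/a\in\mathcal E$ be finite. For $z\in\mathbb H$ near $1/a$,

$$f(z)=\frac{k_1}{2}\ln(1-az)-\frac{\beta}{1-az}-\frac{i\pi k_2}{2}\operatorname{sgn}(a)+R(z).$$

Here $k_1\ge1$, $k_2\ge0$, $\beta\ge0$, and $R$ is analytic near $1/a$ and real on the real line. So again $|f|\to\infty$.

Let $y=\operatorname{Im}z$. The imaginary part of each of the first three terms is zero or has sign $-\operatorname{sgn}(a)$. Moreover, $|\arg(1-az)|\ge y/|z-1/a|$ and $\operatorname{Im}R=O(y)$. Thus

$$|\operatorname{Im}f(z)|\ge\frac{y}{2|z-1/a|}-O(y)>0$$

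when $z$ is close enough to $1/a$. □

### B.2 Proof of Lemma 2.3

Fix $c\in\mathcal I$ with $c>0$. For real $x$, Laplace inversion gives

$$(1-e^{-x})_+=\frac1{2\pi i}\int_{c-i\infty}^{c+i\infty}\frac{e^{zx}}{z(z+1)}\,dz .$$

Substitute $x=L-\varepsilon$ and take the expectation under $Q$. Fubini's theorem applies because $\mathbb E_Q\,e^{cL}<\infty$. By analytic continuation, $\mathbb E_Q\,e^{z(L-\varepsilon)}=e^{-f(z)}$ on the line of integration. Conjugation symmetry then gives

$$\delta_\varepsilon(Q\|P)=\frac1\pi\operatorname{Im}\int_c^{c+i\infty}\frac{e^{-f(z)}}{z(z+1)}\,dz=\frac1\pi\operatorname{Im}\int_c^{c+i\infty}\frac{e^{-f(z)}-1}{z(z+1)}\,dz .$$

The second equality holds because $\int_c^{c+i\infty}\frac{dz}{z(z+1)}=\ln\frac{c+1}{c}$ is real.

Since $f(0)=0$, the last integrand is analytic on the simply connected set $(\mathbb C\setminus\mathbb R)\cup(\mathcal I\cap(-1,\infty))$. We replace the vertical ray by the real segment from $c$ to $z^*$, followed by the curve $z(u)$.

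To justify this, join $z(u)$ to the ray by the arc of the circle $|z|=|z(u)|$ that lies in $\mathbb H$. We claim that $\operatorname{Re}f$ is bounded below on these arcs as $u\to\infty$. We use (B.2) and the fact that $f(z(u))$ is real and positive.

- If $v>0$, then $\arg z(u)\to\pi/2$. So $\operatorname{Re}f\sim v|z|^2$ on the arc.
- If $v=0$ and $\lambda\ne0$, then $\lambda\operatorname{Re}z(u)>0$ for large $u$. Since $\operatorname{Re}z$ is monotone along the arc, $\lambda\operatorname{Re}z\ge-|\lambda|c$ there, and the claim follows.
- If $v=\lambda=0$, the claim is immediate.

The arcs therefore contribute $O(1/|z(u)|)$, which tends to zero.

The integral over the real segment is real. On the curve, $e^{-f}=e^{-u}$ is real and $\frac1\pi\operatorname{Im}\frac{dz}{z(z+1)}=d\omega$. Integrating by parts, and using $\omega(z(u))\to0$ as $u\to\infty$, we get

$$\delta_\varepsilon(Q\|P)=\int_C^\infty(e^{-u}-1)\,d\omega(z(u))=\lim_{u\downarrow C}(1-e^{-u})\,\omega(z(u))+\int_C^\infty e^{-u}\omega(z(u))\,du .$$

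The limit is $1-e^{-C}$ if $z^*\in(-1,0)$, and $0$ if $z^*>0$. If $z^*=0$, then $C=0$ and the limit is again $0$. □

## C Missing Proofs from Section 5

### C.1 Proof of Lemma 5.2

Put $\tau_j=1+a_j$. For $\varepsilon=0$ and $s\in[0,1]$, equation (1.2) reads

$$f(-s)=\frac12\sum_j\left[\ln(1-s+s\tau_j)-s\ln\tau_j+\frac{b_j\,s(1-s)}{1-s+s\tau_j}\right].$$

For the lower bound, take $s=1/2$ and use $a_j\le\Delta$:

$$e^{4C}\ge\prod_j\Big(1+\frac{a_j^2}{4(1+a_j)}\Big)e^{b_j/(2+a_j)}\ge1+\frac{\sum_j(a_j^2+b_j)}{4(1+\Delta)}\ge1+\frac{\Delta^2}{4(1+\Delta)} .$$

For the upper bound, Hoeffding's lemma and $|\ln\tau|\le|\tau^{1/2}-\tau^{-1/2}|$ give

$$\ln(1-s+s\tau)-s\ln\tau\le\frac{\ln^2\tau}{8}\le\frac{(\tau-1)^2}{8\tau}.$$

The AM–GM inequality gives

$$\frac{s(1-s)}{1-s+s\tau}\le\frac1{4\sqrt\tau}\le\frac{1+1/\tau}{8}.$$

Summing over $j$ yields $f(-s)\le J/8$. □

### C.2 Proof of Corollary 5.3

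Part 1 follows from Theorem 1.2 and $\int\sqrt{pq}\ge e^{-C}$. Equality holds for (4.1).

For Part 2, recall that $e_n=\frac12\big(1-d_{\rm TV}(P^{\otimes n},Q^{\otimes n})\big)$. The product pair is $n$-fold and has Chernoff information $nC$, so Theorem 5.1 gives both bounds. The shift pair and the pair (4.1) attain them for all $n$ at once.

For Part 3, assume $\mathbb EF=0$ and $\sigma^2=\operatorname{Var}F>0$. Let $P$ be the standard Gaussian and $\kappa(t)=\ln\mathbb E\,e^{tF}$. For small $t>0$, the density $e^{tF-\kappa(t)}p$ defines a Gaussian $Q_t$. As $t\to0$,

$$d_{\rm TV}(P,Q_t)=\frac t2\,\mathbb E|F|+O(t^2),\qquad C=\max_{s\in[0,1]}\big(s\kappa(t)-\kappa(st)\big)=\frac{\sigma^2t^2}{8}+O(t^3).$$

Divide the inequalities of Theorem 1.2 by $t$ and let $t\to0$. The two bounds are attained by $F=X_1X_2$ and $F=X_1$. □

### C.3 Proof of Corollary 5.5

Let $P,Q$ be the two output distributions, in either order. Their parameters satisfy

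$$\sum_ja_j^2\le\gamma^2,\qquad\sum_j\frac{a_j^2}{(1+a_j)^2}\le\gamma^2,\qquad\sum_jb_j\le\frac{\gamma^2}{\eta^2}.$$

By Taylor's formula and the convexity of $t\mapsto(1+ta)^{-2}$,

$$\int_0^a\frac{t\,dt}{1+t}=a-\ln(1+a)=a^2\int_0^1\frac{1-t}{(1+ta)^2}\,dt\le\frac{a^2}{3}+\frac{a^2}{6(1+a)^2}.$$

Summed over the $a_j$, this is at most $\gamma^2/2$.

Let $z=\varepsilon/m^2-1/2>0$. Then $1-\gamma z\ge1-\gamma\varepsilon/m^2>0$, so $z\in\mathcal I$. By (1.2),

$$D_{1+z}(Q\|P)=\frac{1+z}{2}\sum_j\left[\int_0^{a_j}\frac{t\,dt}{(1-tz)(1+t)}+\frac{b_j}{1-a_jz}\right]\le\frac{1+z}{2}\cdot\frac{m^2-\gamma\varepsilon}{1-\gamma z}\le\frac{(1+z)m^2}{2}.$$

Corollary 5.4 gives the first claim. For the converse, take equal covariances and means at Mahalanobis distance $\gamma$. □
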